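# The Error of One-Pass Space-Bounded Kolmogorov Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summing over all programs in a model class gives a safe approximation of Kolmogorov complexity $K$. We show that the sum cannot be replaced by the shortest program for space-bounded machines that read their program once and cannot read their output. Without any unproven assumption, a single logspace sampler makes this complexity unsafe for every space bound $S$ between $\log n$ and $n^{1-\epsilon}$. We also determine the size of the loss. For suitable logspace sources $p$ on $n$ bits, the shortest program exceeds $-\log p(x)$ by $\Omega(n/S^3)$ with probability one half, and by $\Omega(n/S^2)$ in the worst case. Both bounds hold for machines with advice. With advice, and for $S$ above a constant times $\log^{3/2}n$, both are tight up to polylogarithmic factors and an additive $O(\log n)$.

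Bloem, Mota, de Rooij, Antunes and Adriaans [1] call an approximation of $K$ *safe* if the probability that it overestimates $K$ by $k$ bits falls exponentially in $k$. For data produced by a model class, they prove that the code length obtained by summing over the programs of the class is safe. The length of the shortest program need not be. Their counterexample, however, is a class whose only machine is built to waste input. For resource-bounded classes, in which any machine within the bound may compete, they leave open whether one program carries the weight of the sum.

The known results suggest that little is lost. In polynomial time, the shortest program for a sample from $p$ has length at most $-\log p(x)+O(\log n)$, either under a derandomization assumption [2] or with shared randomness [3]. Sources sampled in logarithmic space can be compressed in polynomial time to their entropy plus a constant [4].

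The question in [1] is raised for time. We answer its counterpart for space, on machines with a one-way input tape and a write-only output tape. The sampler gets $O(\log n)$ bits of memory, and the competing programs get $S$ bits, which may be exponentially more. We measure the *excess* of the shortest program over $-\log p(x)$ in two ways:

- The *typical* excess, on a sample from $p$, is what matters for safety. For the hardest sources it lies between $\Omega(n/S^3+\log(n/S))$ and $O(n\log^3n/S^3+\log n)$.
- The *worst-case* excess, over all $x$, is what matters for domination. For the hardest sources it lies between $\Omega(n/S^2)$ and $O(n\log^2n/S^2+\log n)$.

The upper bounds use advice that depends on the source and on $n$ and $S$. The first of them requires $S$ to be at least a constant times $\log^{3/2}n$.

The exponents have a simple explanation. A machine with memory $S$ can misjudge the information in each block of $\Theta(S)$ output bits by about one bit, and it can absorb an accumulated misjudgment of about $S$ bits. Beyond that, the program must spend a bit on a correction. On typical data the misjudgments form a random walk, so a correction is due every $S^2$ blocks. On the worst data they drift, and one is due every $S$ blocks.

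The closest lower bounds we know of are those of Gagie [5] and of Draper and Saad [6]. The first concerns one-pass universal compression when the unknown model is too large for the memory. Our source is known and fits in memory many times over. The second shows that exact sampling with entropy loss $\varepsilon$ per symbol needs $\Omega(\log(1/\varepsilon))$ bits of memory, already for i.i.d. sources. For sources with hidden state, our bound is polynomial in $1/\varepsilon$, and it applies to arbitrary decoders.

Our main result is the pair of lower bounds (Th. 1). We then construct decoders that nearly meet them (Th. 2 and 3), and draw the consequences for approximating $K$ (Th. 4 and 5).

## 1 Machines, Sources and Decoders

**Machines** Logarithms are binary. As in [1], a Turing machine has a one-way input tape, worktapes, and a read-only auxiliary tape. Its halting programs form a prefix-free set. We make one change so that sublinear space is meaningful: the output tape is one-way and write-only. The auxiliary head stays between endmarkers. We fix a universal machine $U$ that simulates each machine with a constant-factor loss in space.

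On random input bits, a machine $T_q$ samples a distribution $p_q$. It is a *logspace adversary* if every run that halts with output $x$ uses $O(\log(|x|+2))$ work cells.

**Automata** For a fixed output length, we can work with finite objects.

**Definition 1** *A* source *of length $n$ with $2^s$ states starts in a fixed state. At each of $n$ steps it draws an output bit and a new state, from a distribution depending only on the step and the current state. We identify it with the distribution $p$ of its output.*

**Definition 2** *A* decoder *$D$ is a deterministic finite automaton in which each state either reads an input bit, writes an output bit, or halts. $K_D(x)$ is the least number of bits read in a run that writes $x$ and halts, or $\infty$ if there is no such run. For $p(x)>0$, the* excess *of $x$ is $K_D(x)+\log p(x)$.*

**Probability** We use three standard facts. The second is the no-hypercompression inequality [1, Lemma 6], and the third is the Kolmogorov–Rogozin inequality [7].

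**Lemma 1**

1. *If $V$ takes at most $2^t$ values and $V'$ is any random variable, then $-\log P(V\mid V')>t+k$ with probability at most $2^{-k}$.*
2. *If $\sum_x2^{-f(x)}\le1$, then $p\big(f(x)\le-\log p(x)-k\big)\le2^{-k}$.*
3. *Let $Y_1,\dots,Y_\ell$ be independent, with $Y_i$ giving mass at most $1-\pi_i$ to every closed interval of length $1/2$. Then $\sum Y_i$ gives mass $O\big((\sum\pi_i)^{-1/2}\big)$ to every such interval.*

## 2 Space-Bounded Kolmogorov Complexity

**Definition 3** *$K^S(x\mid y)$ is the length of the shortest $z$ such that $U(z\mid y)=x$ using at most $S(|x|)$ work cells. We write $K^S(x)$ when $y$ is empty. A string $y$ with $|y|\le2^{S(n)}$ is* advice *for length $n$.*

**Definition 4 ([1])** *A function $f$ is $b$-*safe *for $K$ against $p$ if $p(f(x)-K(x)\ge k)\le cb^{-k}$ for some $c$ and all $k$. It is* safe *if it is $b$-safe for some $b>1$.*

Let $\kappa^S(x)=-\log\sum_z2^{-|z|}$, summed over the programs that compete in $K^S(x)$. Whenever $U$ simulates $T_q$ within space $S$, we have $\kappa^S\le-\log p_q+O(1)$, so $\kappa^S$ is 2-safe against $p_q$. This is the argument of [1, Theorem 2]. Against a logspace adversary, the sum therefore needs only logarithmic space. To study the shortest program, we pass to decoders.

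**Lemma 2** *There is a constant $c_U\ge1$ such that the following hold for all $n$ with $S=S(n)\ge c_U$.*

1. *For all advice $y$ there is a decoder with at most $2^{c_US}$ states such that $K_D(x)\le K^S(x\mid y)$ for all $x$ of length $n$.*
2. *For every decoder with at most $2^{S/c_U}$ states there is advice $y$ such that $K^S(x\mid y)\le K_D(x)+c_U$ for all $x$ of length $n$.*

*Proof.* For the first claim, take as states the configurations of $U$ within $S$ cells that are about to read, write or halt. Send runs that overflow or loop silently to a state that reads forever. For the second, let $y$ be the transition table of $D$, and keep the current state on a worktape. □

With linear space, the usual proof of the coding theorem goes through.

**Lemma 3** † *For every logspace adversary there is a $C$ such that $K^S$, with $S(n)=C(n+1)$, is 2-safe against it.*

(A dagger indicates that the proof is in the appendix.)

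## 3 A Source Without Short Programs

In this section $n$ is large, and $S$ is a power of two between $\log n$ and a sufficiently small constant times $n$.

**The source** Let $\mathbb F$ be the field with $r=S^3$ elements, and let $d=2\lceil7S/\log r\rceil$. A *half-block* is a tuple $u=(u_0,\dots,u_6)$ of polynomials over $\mathbb F$ of degree less than $d$. It takes $h=7d\log r=\Theta(S)$ bits. A *block* is a pair of half-blocks $(u,v)$. Let $N(u,v)$ be the number of elements of $\mathbb F$ that are roots of

$$u_0+v_0+u_1v_1+\dots+u_6v_6, \tag{1}$$

and give the block probability

$$p(u,v)=2^{-2h}N(u,v).$$

Let $m=\Theta(n/S)$ be the largest power of two with $2hm\le n$. The source $p=p_{n,S}$ writes $m$ independent blocks and pads with zeros to length $n$.

To sample a block, choose $a\in\mathbb F$ uniformly and write random coefficients, evaluating each polynomial at $a$ along the way. The constant coefficient of $v_0$ comes last, and is chosen to make $a$ a root. This takes $O(\log n)$ space.

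For uniform $(u,v)$, the values of (1) are uniform and pairwise independent, and this remains true if either half is fixed. Hence each half-block is uniform under $p$, and $E_p[N]=E_{\rm uniform}[N^2]\le2$.

Let $\pi=p(N=1)$. The essential property of the source is that no large product set produces blocks with exactly one root noticeably more often than the source does.

**Lemma 4** † *We have $\pi=e^{-1}+O(S^{-2})$. If $A$ and $A'$ are sets of half-blocks of density at least $2^{-6S}$, then a uniform element of $A\times A'$ has $N=1$ with probability at most $(1+O(S^{-2}))\pi$.*

In particular $\pi\ge1/3$, and both $\pi$ and the last probability are at most $1/2$.

**Traces and boxes** Fix a decoder with at most $2^S$ states. For states $a,b$ and a half-block $u$, let $\lambda(a,u,b)$ be the least number of bits read in a run from $a$ that writes $u$ and is in state $b$ immediately afterwards. The inputs consumed up to the $h$-th output bit form a prefix-free set, so $\sum_{u,b}2^{-\lambda(a,u,b)}\le1$.

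A *window* is a sequence $x$ of $\ell$ blocks, where $\ell$ divides $m$. A *trace* from $a$ consists of a window and a state after each half-block. Its *cost* $\lambda$ is the sum of the $2\ell$ corresponding values $\lambda(\cdot,\cdot,\cdot)$, and its excess is $\lambda+\log p(x)$. The weights $2^{-\lambda}$ of the traces from $a$ sum to at most 1.

Write $Y(x)=\sum_iY_i$, where $Y_i$ is $\log N$ for the $i$-th block. If that block has $N=0$, set $Y_i=1$. On the support of $p$, the excess of a trace is

$$\lambda-2h\ell+Y(x). \tag{2}$$

A *cell* is a set $\{u:\lambda(a,u,b)=j\}$. If we fix all states of a trace and all $2\ell$ individual costs, its window ranges over a product of cells, which we call a *box*. A box is *large* if all its cells have density at least $2^{-6S}$. The boxes partition the traces of finite cost, and $\lambda$ is constant on each. Thus, for every nonnegative function $\Phi$ on traces,

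$$\sum_{\text{traces from }a\text{ in large boxes}}2^{-\lambda}\,\Phi\ \le\ \sup_{\mathcal B\text{ large}}E_{\mathcal B}[\Phi], \tag{3}$$

where $E_{\mathcal B}$ is the uniform average over the box $\mathcal B$.

Call a half-block *exceptional* if it lies in a cell of density below $2^{-6S}$ with $j\le3n$. Exceptional half-blocks have density at most $2^{2S}\cdot4n\cdot2^{-6S}\le4n^{-3}$. On the support we have $-\log p(x)\le n$. So a trace there with no exceptional half-block and with excess at most $S+3$ lies in a large box.

The next lemma says that if no large box can pin down $Y$, the decoder pays a bit for every window. We cannot simply add up bounds for separate windows, since the state carries $S$ bits from one window to the next.

**Lemma 5** *Let $\varphi\ge0$ be a function on windows, and let $\nu(x)=p(x)\varphi(x)$. Assume:*

- *$\nu$ has total mass between $1-O(n^{-2})$ and $1$, and each of its half-block marginals is at most three times the uniform distribution;*
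- *for every large box, $E_{\mathcal B}[\varphi]\le2$, and $E_{\mathcal B}[\varphi\,\mathbf 1_{Y\in Q}]\le1/8$ for every interval $Q$ of length $5S$.*

*Let $W=m/\ell$. Then the strings with excess greater than $W$ have mass at least $1-2^{-W}-O(1/n)$ under the product measure $\nu^W$.*

*Proof.* Call a window *regular* if it has positive probability, no exceptional half-block, and no trace from any state with excess below $-3S$. Windows with an exceptional half-block have $\nu$-mass $O(n^{-2})$. If a window has a trace with excess below $-3S$, then $\nu(x)\le2^{-3S}2^{-\lambda}\varphi(x)$. By (3) and a sum over start states, such windows without exceptional half-blocks have mass at most $2\cdot2^{S}\cdot2^{-3S}\le2n^{-2}$. So the strings consisting of regular windows have mass $1-O(1/n)$.

Let $g(a,x,b)$ be the least excess of a trace from $a$ with window $x$ and last state $b$. We claim that for every $a$,

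$$\sum_{x\text{ regular}}\ \sum_b\nu(x)\,2^{-g(a,x,b)}\le\tfrac14. \tag{4}$$

The terms with $g>S+3$ contribute at most $2^S2^{-S-3}=1/8$. Every other term equals $2^{-\lambda}\varphi(x)$ for a distinct trace in a large box, with excess in $[-3S,S+3]$. Within a box, (2) confines $Y$ on these traces to an interval of length $5S$. By (3), they too contribute at most $1/8$.

Now multiply the summands of (4) along $W$ consecutive windows, beginning in the start state, and sum over all regular windows and all intermediate and final states. The total is at most $4^{-W}$. A string $x$ of regular windows with excess at most $W$ contributes at least $\nu^W(x)2^{-W}$. These strings therefore have mass at most $2^{-W}$. □

**Theorem 1** *There is a $c>0$ such that, for all large $n$, all powers of two $S$ with $\log n\le S\le cn$, and every decoder with at most $2^S$ states, the source $p=p_{n,S}$ satisfies:*

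1. *with probability at least $1/2$ under $p$, the excess is at least $c\,(n/S^3+\log(n/S))$;*
2. *some $x$ with $p(x)>0$ has excess at least $c\,n/S^2$.*

*Proof.* For the first claim, let $\varphi$ indicate that at least $\ell/4$ blocks of the window have $N=1$. By Hoeffding's inequality, $p(\varphi=0)\le e^{-\ell/72}$.

In a large box the blocks are independent, and block $i$ has $N=1$ with some probability $\pi_i\le1/2$. If $\sum\pi_i\le\ell/8$, Chebyshev's inequality gives $E_{\mathcal B}[\varphi]\le8/\ell$. Otherwise we apply Lemma 1.3, noting that $Y_i=0$ with probability $\pi_i$ and $Y_i\ge1$ otherwise. In both cases, for every interval $Q$ of length $|Q|\ge1$,

$$E_{\mathcal B}[\varphi\,\mathbf 1_{Y\in Q}]=O\big(|Q|/\sqrt\ell\big). \tag{5}$$

First take $\ell=m$ and $k=\frac14\log m$. A string with excess at most $k$ has a trace from the start state with excess in $(k-j-1,k-j]$ for some integer $j\ge0$, and then $p(x)\le2^{k-j}2^{-\lambda}$. By (2), (3) and (5), these strings have probability at most

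$$e^{-m/72}+O(n^{-2})+\sum_{j\ge0}2^{k-j}\,O(m^{-1/2}).$$

This is below $1/4$, because $m$ is large when $c$ is small.

Next take $\ell=CS^2$, with $C$ a large constant power of two. If $m\ge4\ell$, then (5) lets us apply Lemma 5. Since $\nu\le p$, the excess is greater than $m/\ell=\Omega(n/S^3)$ with probability at least $3/4$. If $m<4\ell$, then $n/S^3=O(1)$ and the logarithmic bound suffices. This proves the first claim.

For the second claim, we mix sixteen kinds of atypical windows. Put $f_t=16^tS$ for $t=1,\dots,16$, and let $\ell=f_{16}$. Define

$$\varphi_t=\pi^{-(\ell-f_t)}\,\mathbf 1[\text{the first }\ell-f_t\text{ blocks have }N=1],\qquad
\varphi=\frac1{16}\sum_{t=1}^{16}\varphi_t\,\mathbf 1[f_t/4\le Y\le2f_t].$$

The distribution $p\varphi_t$ conditions the first blocks on $N=1$ and leaves the last $f_t$ blocks free. Its half-block marginals are at most $1/\pi\le3$ times uniform.

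Each free block has $Y_i\ge1$ with probability at least $1/2$, so $Y<f_t/4$ has probability at most $e^{-f_t/8}$. Also $E[2^Y]\le2^{f_t}$, so $Y>2f_t$ has probability at most $2^{-f_t}$. Both are at most $n^{-2}$, which gives the first assumption of Lemma 5.

In a large box, Lemma 4 gives $E_{\mathcal B}[\varphi_t]\le(1+O(S^{-2}))^\ell\le2$, since $\ell=O(S)$. The intervals $[f_t/4,2f_t]$ are more than $5S$ apart, so an interval of length $5S$ meets at most one of them. This gives the second assumption. If $m\ge4\ell$, some string in the support therefore has excess greater than $m/\ell=\Omega(n/S^2)$. Otherwise $n/S^2=O(1)$, and the first claim suffices. □

## 4 Decoders That Nearly Meet the Bounds

Fix any source of length $n\ge2$ with at most $2^s$ states, where $s\ge\log n$ is an integer. If $S\ge3n$, a Shannon code can be decoded with $2^S$ states and has excess at most 1. So assume $S<3n$, and put $L=\lfloor S/C_0\rfloor\le n$ for a large constant $C_0$. It suffices to construct decoders with $2^{O(L)}$ states.

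In this section the blocks $x_1,\dots,x_m$ are consecutive pieces of $L$ output bits, the last possibly shorter. We write $w_i$ for the state after block $i$, and $P$ for the joint distribution of blocks and states.

**All strings** We use windows so short that their sequence of states fits in memory. We code that sequence with randomly perturbed probabilities, an idea from channel simulation [8,9].

**Theorem 2** *There is a constant $C$ such that, for $S\ge Cs$, some decoder with at most $2^S$ states has excess $O(s+ns^2/S^2)$ on every $x$ with $p(x)>0$.*

*Proof.* Group the blocks into $W\le1+2ns/L^2$ windows of at most $\lfloor L/s\rfloor$ blocks. Consider one window, with $P$ conditioned on a given start state. Write $x$ for its output and $w$ for its sequence of states after the blocks, which takes at most $2^L$ values. We will describe $x$ in $-\log P(x)+O(\log n)$ bits.

Draw independent integers $\zeta_w\in[0,L+1]$ with $\Pr(\zeta_w\ge j)=2^{-j}$ for $j=0,\dots,L+1$. By Markov's inequality, with probability at least $7/8$,

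$$\sum_wP(w)2^{\zeta_w}\le8(L+2). \tag{6}$$

Fix $x$ with $P(x)>0$. The $w$ with $P(w\mid x)\ge2^{-L-1}$ have posterior mass at least $1/2$. Each of them satisfies

$$P(w\mid x)\,2^{\zeta_w}\ge1 \tag{7}$$

with probability at least $P(w\mid x)/2$. So with probability at least $1-e^{-1/4}-1/8>1/12$, (6) holds and some $w$ satisfies (7). By a union bound, there are $12n$ tables $\zeta$ such that every $x$ is served in this way by one of them.

The program names the table, and then gives $w$ in a prefix code for the weights in (6). This takes $-\log P(w)-\zeta_w+O(\log n)$ bits. After contracting nodes with one child, the code tree has $2^{O(L)}$ nodes.

Given $w$, the blocks are independent, and we use finite-precision arithmetic coding [10]. Let $M=L+\lceil\log n\rceil+1$. The decoder holds integers $0\le V<R$, initially $V=0$ and $R=1$. For each block it proceeds as follows.

- While $R<2^M$, it doubles $R$ and appends an input bit to $V$.
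- It allots to each possible block $y$ a subinterval of $[0,R)$ of length $1+\lfloor(R-2^L)P(x_i=y\mid w)\rfloor$.
- It writes the $y$ whose subinterval contains $V$, and replaces $R$ and $V$ by the length of that subinterval and the offset within it.

The infinite inputs that produce $x$, read as binary fractions, form an interval. Its length is at least $P(x\mid w)/2$ and at least $2^{-(M+1)n}$. It thus contains a number with $B$ binary digits, where $B\le-\log P(x\mid w)+2$ and $B=O(n^2)$. The program gives $B$ and these digits, and the decoder supplies zeros after them. By (7), the total length is at most $-\log P(x)+O(\log n)$.

For a whole string $x$, choose start states for the windows whose joint probability with $x$ is at least $2^{-sW}p(x)$. Precede each window's description by its start state. The excess is $O(sW)$, and the decoder stores $O(L)$ bits. □

**Typical strings** Here we use much longer windows. The obstacle is that the decoder cannot afford to compute the information $I_i=-\log P(x_1,\dots,x_i)$ in what it has written. It can, however, estimate $I_i$ from a single path of the source.

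Assume $L\ge s\sqrt{\log n}$. Let $\ell$ be the largest power of two with $s\sqrt{\ell\log n}\le L$, and put $\tau=s+2\log n$.

**Lemma 6** † *There are a constant $c_1$ and functions $\gamma_i(w_{i-1},x_i,w_i)$, whose values are multiples of $1/n$ of magnitude $O(L)$, such that with probability $1-O(1/n)$ the following hold for all $1\le i\le m$:*

$$I_i-I_{i-1}\le3L,\qquad P(w_i\mid x_1,\dots,x_i)\ge2^{-\tau},\qquad
\big|\gamma_{a+1}+\dots+\gamma_i-(I_i-I_a)\big|\le c_1L.$$

*Here $a$ is the largest multiple of $\ell$ strictly below $i$.*

Call a path $(x_i,w_i)_{i\le m}$ with these properties *good*. Our decoder is a random trellis code [11] whose reading speed follows the estimate. It avoids paying for the hidden states, which is also the purpose of bits-back coding [12,13].

**Theorem 3** *There is a constant $C$ such that, for $S\ge Cs\sqrt{\log n}$, some decoder with at most $2^S$ states has excess $O(s+ns^2\log n/S^3)$ with probability $1-O(1/n)$ under $p$.*

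*Proof.* With probability $1-O(1/n)$, the output $x$ satisfies $P(\text{good}\mid x)\ge1/2$. Fix such an $x$. From now on $I_i$ refers to this $x$, and $B=\lceil I_m\rceil\le6n$.

*The schedule.* The decoder keeps an estimate $\hat I_i=\hat I_{i-1}+\gamma_i$, with $\hat I_0=0$. Whenever $\ell$ divides $i$, it receives a *hint*: the residue of $\lfloor I_i/L\rfloor$ modulo a fixed integer greater than $2c_1+4$. It then moves $\hat I_i$ to the nearest $jL$ for which $j$ has this residue.

On a good path with output $x$, induction shows that each hint resets the estimate to $L\lfloor I_i/L\rfloor$, and that $|\hat I_i-I_i|\le(c_1+1)L$ throughout. The hints depend only on $x$, so we treat them as fixed.

Before writing block $i$, the decoder reads *code bits* until their total number is

$$d_i=\min\Big(B,\ \max\big(d_{i-1},\lceil\hat I_{i-1}+(c_1+4)L\rceil\big)\Big),\qquad d_0=0.$$

On a good path with output $x$, we have $d_m=B$ and, with $\Delta=(2c_1+6)L$,

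$$I_i\le d_i\le I_{i-1}+\Delta. \tag{8}$$

*A decoder with unlimited memory.* For every step $i$, string $z$ and state $w$, let $T(i,z,w)$ be an independent sample of $(x_i,w_i)$ given $w_{i-1}=w$. Having read the code bits $z$, the decoder takes its next block and state from $T(i,z,w_{i-1})$. For each fixed $z\in\{0,1\}^B$, the resulting path has distribution $P$. Let $Z$ count the $z\in\{0,1\}^B$ that give a good path with output $x$. Then $E[Z]\ge2^Bp(x)/2\ge1/2$.

Condition on a particular $z$ giving a particular such path. This fixes $m$ entries of $T$. Any other $z'$ first differs from $z$ at a position in some $(d_{i-1},d_i]$. For each $i$ there are at most $2^{B-d_{i-1}}\le2^{B-I_{i-1}}$ such $z'$. Each follows the same path for $i-1$ steps and then uses unconditioned entries. It therefore writes $x$ with probability

$$P(x_i,\dots,x_m\mid w_{i-1})\ \le\ \frac{P(x_i,\dots,x_m\mid x_1,\dots,x_{i-1})}{P(w_{i-1}\mid x_1,\dots,x_{i-1})}\ \le\ 2^{\tau-I_m+I_{i-1}}.$$

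The conditional expectation of $Z$ is thus at most $\Lambda=1+n2^{\tau+1}=2^{O(s)}$. Hence $E[Z^2]\le\Lambda E[Z]$, and $\Pr(Z>0)\ge E[Z]^2/E[Z^2]\ge1/(2\Lambda)$.

*Reducing the memory.* Call $z$ *live* at step $i$ if a run makes its $i$-th look-up having read exactly $z$ and written $x_1,\dots,x_{i-1}$, with $d_j\le I_{j-1}+\Delta$ for all $j\le i$. There are at most $2^{I_{i-1}+\Delta+1}$ candidates, each live with probability at most $2^{-I_{i-1}}$. So, except with probability $1/(8\Lambda)$, the number of live strings summed over all steps is at most $G=8\Lambda n2^{\Delta+1}$.

Choose independent uniform vectors $v_1,\dots,v_{6n}\in\{0,1\}^M$, where $M=\lceil\log(8\Lambda G^2)\rceil=O(L)$. Define the fingerprint $f(z)=(|z|,\bigoplus_jz_jv_j)$. Distinct strings collide with probability at most $2^{-M}$. Therefore, with probability at least $1/(4\Lambda)$, we have $Z>0$ and no two strings live at the same step collide.

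Now index the random table by $(i,f(z),w)$ instead of $(i,z,w)$. For fixed $f$, reveal the entries used by live strings one step at a time. Until a collision occurs, these entries are distinct and fresh in both decoders, so the two processes have the same distribution. By (8), a good path with output $x$ stays live. So the new decoder has $B$ code bits that produce $x$ with probability at least $1/(4\Lambda)$. It stores only $O(L)$ bits.

Finally, take $\lceil4\Lambda n\rceil$ independent decoders of this kind. All of them fail on $x$ with probability at most $e^{-n}$, so some choice serves every $x$ under consideration. The program names a decoder and $B$, in $O(s)$ bits. It then lists code bits and hints in the order in which they are read. Its length is $B+O(s+m/\ell)$, and $m/\ell=O(ns^2\log n/L^3)$. □

## 5 Approximating K in Bounded Space

We can now combine the sources of Section 3 into a single adversary.

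**Theorem 4** *There are a logspace adversary $T_q$, halting with probability 1, and a constant $c>0$ with the following property. Let $n$ be a large power of two, let $\log n\le S=S(n)\le cn$, and let $y$ be any advice for length $n$.*

1. *The strings of length $n$ with*
$$K^S(x\mid y)-K(x)\ \ge\ c\,\big(n/S^3+\log(n/S)\big)-O(\log\log n)$$
*have probability at least $c/\log^3n$ under $p_q$.*
2. *Some $x$ of length $n$ with $p_q(x)>0$ has*
$$K^S(x\mid y)\ \ge\ -\log p_q(x)+c\,n/S^2-O(\log\log n).$$

*In particular, $K^S$ is unsafe for $K$ against $p_q$ whenever $\log n\le S(n)\le n/(\log n)^{\omega(1)}$ for large $n$.*

*Proof.* Using the Elias gamma code, $T_q$ draws each $j\ge1$ with probability at least $1/(2j^2)$. It then draws $i$ uniformly from $\{1,\dots,2^{\lceil\log j\rceil}\}$. It samples from $p_{2^j,2^i}$ if $i\le j$ and a block fits in $2^j$ bits, and otherwise writes $2^j$ zeros. The field can be constructed by exhaustive search, so $O(j)$ space suffices.

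Let $S'$ be the least power of two with $S'\ge c_US$. Then $p_q\ge p_{n,S'}/(4\log^3n)$. By the coding theorem [14, Theorem 4.3.3],

$$K(x)\le-\log p_q(x)+O(1)\le-\log p_{n,S'}(x)+O(\log\log n).$$

Both claims now follow from Lemma 2.1 and Theorem 1.

In the stated range of $S$, the error $k_n$ in the first claim satisfies $k_n/\log\log n\to\infty$. For every $b>1$ we then have $b^{-k_n}=o(1/\log^3n)$, which rules out $b$-safety. □

No logspace adversary can force a much larger error on machines with advice.

**Theorem 5** *For every logspace adversary $T_q$ there is a $C$ with the following property. For every output length $n\ge2$ of positive probability with $S=S(n)\ge C\log^{3/2}n$, there is advice $y$ such that:*

1. *conditional on $|x|=n$, with probability $1-O(1/n)$,*
$$K^S(x\mid y)-K(x)\le C\big(\log n+n\log^3n/S^3\big);$$
2. *for every $x$ of length $n$,*
$$K^S(x\mid y)\le-\log p_q(x)+C\big(\log n+n\log^2n/S^2\big).$$

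*Proof.* Observe the configuration of $T_q$ after each output bit. This process remains Markov when conditioned on halting with exactly $n$ output bits, and only $n^{O(1)}$ configurations then occur. So the conditional distribution $p$ is a source with $s=O(\log n)$, and $p\ge p_q$ on strings of length $n$.

Join the decoders of Theorems 2 and 3 with one selector bit, and apply Lemma 2.2. This gives the second claim. For the first, Lemma 1.2 shows that $K(x)\ge-\log p(x)-\log n$ with probability at least $1-1/n$. □

## 6 Discussion

For one-pass space-bounded machines, the sum over programs in [1] is essential. Against a logspace adversary, the sum is safe with logarithmic space. The shortest program is safe with linear space, but in general not with $n^{1-\epsilon}$.

Two further thresholds appear when advice is allowed. Up to logarithmic factors, an excess of $O(\log n)$ requires space $n^{1/3}$ for typical strings and $n^{1/2}$ for all strings, and these amounts suffice. Between the two, the probabilistic view of approximation taken in [1] gives a guarantee that is false in the worst case.

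Our upper bounds use advice that may be exponentially long in $S$, and we do not know whether it can be removed. Logarithmic factors also remain between the upper and lower bounds. The lower bounds rely on one-way input and write-only output. They do not apply to machines that can reread either tape, and they do not decide the question of [1] for time bounds.

## A Appendix

### Unique Roots in Product Sets (Lemma 4)

We borrow the partition into dense pieces, and its use with inner products, from communication complexity [15,16]. Here the coordinates are values of polynomials, and are only $d$-wise independent. This is what allows a block of $O(S)$ bits to have $S^3$ candidate roots, and so gives the small error term.

*Proof.* For $H\subseteq\mathbb F$, let $u|_H$ list the values of the seven polynomials of $u$ on $H$. If $u$ is uniform and $|H|\le d$, then $u|_H$ is uniform on $r^{7|H|}$ values.

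*Partition.* We remove pieces from $A$ as long as the remainder has density greater than $r^{-d/2}$. Choose a largest $H$ with $|H|\le d$ such that some value of $u|_H$ has probability at least $r^{-6|H|}$ in the remainder. The empty set qualifies. The elements of the remainder with this value form the next piece.

That probability is less than $r^{d/2-7|H|}$, so $|H|<d/2$. By maximality, a uniform element of the piece satisfies

$$\Pr(u|_I=y)\le r^{-6|I|}\quad\text{for all }y\text{ and all }I\subseteq\mathbb F\setminus H\text{ with }|I|\le d/2. \tag{9}$$

Since $r^{-d/2}\le2^{-7S}$, the final remainder is at most a fraction $2^{-S}$ of $A$. Partition $A'$ in the same way. It suffices to bound $\Pr(N=1)$ for independent uniform $u,v$ from two pieces, with fixed sets $H$ and $H'$.

Write $N=N_1+N_2+N'$, counting the roots in $H$, in $H'\setminus H$, and elsewhere. Then $N_1$ depends only on $v$, and $N_2$ only on $u$. We will show that for every event $\mathcal E$ that is the product of an event on $u$ and an event on $v$,

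$$\Pr(\mathcal E,\ N'=t)=e^{-1}\Pr(\mathcal E)+O(S^{-2})\qquad(t=0,1). \tag{10}$$

Apply this with $t=1$ to the event $(N_1,N_2)=(0,0)$, and with $t=0$ to the events $(N_1,N_2)=(1,0)$ and $(0,1)$. These three events are disjoint, so $\Pr(N=1)\le e^{-1}+O(S^{-2})$.

If $A$ and $A'$ contain all half-blocks, each is a single piece with empty fixed set. Then (10) shows that $N=1$ has uniform probability $e^{-1}+O(S^{-2})$. This probability equals $\pi$, because $p$ agrees with the uniform distribution where $N=1$. The lemma thus follows from (10).

*Moments.* Let $\psi$ be a nontrivial additive character of $\mathbb F$, and let $F_{u,v}$ be the polynomial (1). For a set $I$ of $j\le d/2$ points outside $H\cup H'$,

$$\Pr(\mathcal E,\ F_{u,v}\text{ vanishes on }I)=r^{-j}\sum_{\alpha\in\mathbb F^I}E\Big[\mathbf 1_{\mathcal E}\,\psi\Big(\sum_{a\in I}\alpha_aF_{u,v}(a)\Big)\Big].$$

The term $\alpha=0$ is $\Pr(\mathcal E)$. Suppose $\alpha$ has $i\ge1$ nonzero entries. Group the expectation by the values $y,y'\in\mathbb F^{6i}$ of $(u_1,\dots,u_6)$ and $(v_1,\dots,v_6)$ on the support of $\alpha$. It becomes

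$$\sum_{y,y'}f(y)\,g(y')\,\psi(\langle y,y'\rangle_\alpha),$$

where $\langle\cdot,\cdot\rangle_\alpha$ is a nondegenerate bilinear form. The functions $f$ and $g$ absorb the probabilities, the two factors of $\mathbf 1_{\mathcal E}$, and the phases from $u_0$ and $v_0$.

We have $\sum|f|\le1$. Summing (9) over the values of $u_0$ gives $|f|\le r^{-5i}$. Thus $\|f\|_2\le r^{-5i/2}$, and likewise for $g$. The matrix $\psi(\langle y,y'\rangle_\alpha)$ has orthogonal rows and operator norm $r^{3i}$. The term is therefore at most $r^{-2i}$ in absolute value. All terms with $\alpha\ne0$ together contribute at most $(1+1/r)^j-1\le2j/r$.

At least $r-d$ points lie outside $H\cup H'$. Summing over $I$ gives

$$\sigma_j:=E\Big[\mathbf 1_{\mathcal E}\binom{N'}{j}\Big]=\frac{\Pr(\mathcal E)+O(jd/r)}{j!}\qquad(0\le j\le d/2).$$

By the Bonferroni inequalities, $\Pr(\mathcal E,N'=0)$ is within $\sigma_{d/2}$ of $\sum_{j<d/2}(-1)^j\sigma_j$. Likewise, $\Pr(\mathcal E,N'=1)$ is within $(d/2)\sigma_{d/2}$ of $\sum_{1\le j<d/2}(-1)^{j-1}j\sigma_j$. Both are therefore

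$$e^{-1}\Pr(\mathcal E)+O\big(d/r+1/(d/2-1)!\big).$$

Since $d=\Theta(S/\log S)$ and $r=S^3$, this proves (10). □

### Estimating Information Along a Path (Lemma 6)

*Proof.* The first two properties follow from Lemma 1.1 and a union bound.

For the third, write $x_{(b,b']}$ for the blocks $b+1,\dots,b'$, and put

$$J(b,b')=-\log P(x_{(b,b']},w_{b'}\mid w_b).$$

Call $(b,b']\subseteq(0,m]$ *dyadic* if its length is $2^j$, with $2\le2^j\le\ell$, and $2^j$ divides $b$. There are at most $m\le n$ dyadic intervals. For one with midpoint $b^*$, the Markov property gives

$$\delta(b,b'):=J(b,b^*)+J(b^*,b')-J(b,b')=-\log P(w_{b^*}\mid w_b,x_{(b,b']},w_{b'})\ge0.$$

By Lemma 1.1, all these values are at most $\tau$ with probability $1-O(1/n)$. Define

$$\mu(b,b')=E[\min(\delta(b,b'),\tau)\mid w_b],\qquad
\gamma_i=J(i-1,i)-\sum_{(i-1,b']\text{ dyadic}}\mu(i-1,b').$$

This is a function of $(w_{i-1},x_i,w_i)$.

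Fix $i$ and the corresponding $a$. The binary expansion of $i-a$ splits $(a,i]$ into aligned intervals with endpoints $a=a_0<\dots<a_t=i$, where $t\le1+\log\ell$. Halving these intervals repeatedly, we obtain

$$\gamma_{a+1}+\dots+\gamma_i=\sum_{k=1}^tJ(a_{k-1},a_k)\ +\sum_{(b,b']\subseteq(a,i]}(\delta-\mu)(b,b')\ -\sum_{a\le b<i<b'}\mu(b,b'),$$

where the last two sums run over dyadic intervals. We bound the three sums in turn.

By the Markov property, the first sum equals

$$I_i-I_a-\log P(w_{a_0},\dots,w_{a_t}\mid x_{(0,i]})+\log P(w_a\mid x_{(0,a]}).$$

By Lemma 1.1, it is within $(t+1)\tau$ of $I_i-I_a$, except with probability $2n^{-2}$.

For the second sum, consider the dyadic intervals of one length $2^j$ within $(a,a+\ell]$, from left to right. Their values $\min(\delta,\tau)-\mu$ are martingale differences bounded by $\tau$. By Azuma's inequality, a given partial sum has magnitude at most $2\tau\sqrt{2^{-j}\ell\ln n}$, except with probability $2n^{-2}$. There are at most $n$ such partial sums over all $a$ and $j$. Adding over $j$ bounds the second sum by $O(\tau\sqrt{\ell\log n})$.

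The third sum has at most one term of each length, so it lies in $[0,\tau\log\ell]$.

With probability $1-O(1/n)$, the total deviation is thus $O(s\sqrt{\ell\log n})=O(L)$ for all $i$. On this event, together with the first property, each $\gamma_i$ has magnitude $O(L)$. Clipping the functions to that range changes nothing there. Rounding them to multiples of $1/n$ changes each sum by at most 1. □

### Safety in Linear Space (Lemma 3)

*Proof.* The value $p_q(x)$ is an absorption probability in a Markov chain with polynomially many states, so it is computable in $O(\log^2(|x|+2))$ space [17]. The lengths

$$\lambda(x)=\big\lceil-\log\big(p_q(x)/8+4^{-|x|}/16\big)\big\rceil$$

are therefore computable in linear space. They satisfy $\lambda(x)\le2|x|+4$ and $\sum_x2^{-\lambda(x)}\le1/4$.

Go through the strings by length and then lexicographically. Give each $x$ the first dyadic subinterval of $[0,1)$ of length $2^{-\lambda(x)}$ to the right of all earlier ones. This advances the right endpoint by less than $2\cdot2^{-\lambda(x)}$, so all intervals fit and define a prefix code.

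A machine decodes by generating the codewords in the same order. It stores the input read so far, and reads another bit only when that input is a proper prefix of the current codeword. It never reads beyond a valid codeword, and it reaches $x$ in $O(|x|+1)$ space. Hence $K^S(x)\le-\log p_q(x)+O(1)$, and Lemma 1.2 with $f=K$ gives 2-safety. □
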